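# Counterfactual Explanations and Adversarial Examples Agree Feature by Feature: A Sharp Analysis for Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations and adversarial examples both come from a search for a cheap change that flips a prediction. Existing bounds on the distance between them need a linear model, or do not improve as the search becomes accurate. In this work, we determine the worst-case distance over all classifiers. Suppose that two methods minimize the squared Euclidean cost up to a factor $1+\eta$, and that the population has a Lipschitz log-density. Then, for most individuals, the two outputs differ in every feature by $O(\eta^{1/4})$ times the length of the perturbation. The bound depends on neither the classifier nor the number of features $d$, and the exponent is optimal. Global optimality is not needed: it suffices that rerunning the methods with at most two input features changed finds nothing noticeably cheaper. In contrast, agreement in Euclidean norm is guaranteed exactly when $\eta d\to0$, and $d$ can be replaced by the sparsity of the explanation. We prove matching upper and lower bounds for every $\ell_p$ norm, dimension and accuracy, and extend the dimension-free rates to all $\ell_q$ costs with $1<q<\infty$.

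## 1 Introduction

A person who is refused a loan by a machine learning model may ask what would have changed the decision. A *counterfactual explanation* answers with a nearby input that the model accepts [1]. An attacker who wants to fool the same model also looks for a nearby accepted input, called an *adversarial example* [2, 3, 4]. One is offered as advice and the other is treated as a failure, so it matters whether they are the same point.

Pawelczyk et al. [5] made this question quantitative. They bounded the $\ell_p$ distance between the outputs of popular methods of the two kinds for linear scores and local linear approximations. For manifold-based methods, they bounded it by a Lipschitz constant times the sum of the two search radii. Their experiments showed more than these bounds explain: on neural networks too, the paired methods ranked the feature changes in nearly the same order.

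For a nonlinear model, no useful bound holds for every individual. A person halfway between two accepted regions has two cheapest changes that point in opposite directions. Exact ties have probability zero, but algorithms are approximate, and in high dimension near-ties can be the rule. It is thus unclear whether the observed agreement reflects the particular models and low-dimensional data sets, or a general law.

**Present Work.** We show that there is a general law and find its limits. We compare two methods that use the same $\ell_q$ cost, on an arbitrary classifier and for most of a population.

1. The outputs agree in $\ell_{2q}$ norm, hence in every feature, at a rate that is free of the dimension (Theorem 1). This yields a guarantee for arbitrary algorithms, including local search (Corollary 1).
2. Sparsity is often proposed as the property that separates explanations from attacks. At comparable cost it has the opposite effect: it forces agreement in Euclidean norm too (Corollary 2).
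3. Every classifier satisfies the Pythagorean inequality of linear models up to a factor, for which we give the exact worst-case distribution under a uniform population (Theorem 2).
4. For the Euclidean cost, we determine the worst-case $\ell_p$ distance up to universal constants for all $p$, $d$ and $\eta$. Its behavior changes at $p=2$ and at $p=4$ (Theorems 3 and 4, Table 1).

## 2 Related Work

**Adversarial examples.** The C&W attack [3] and DeepFool [4] search for minimal perturbations in feature space. Natural adversarial examples (NAE) [6] are found in the latent space of a generator. Exact minimization is NP-hard for ReLU networks [7], so a comparison of methods has to allow approximate solutions.

**Counterfactual explanations.** Score counterfactual explanations (SCFE) [1] and C-CHVAE [8] are the corresponding methods in feature space and latent space. Their underlying problems are also hard in general [9]. The existence of many valid explanations is used to offer diverse advice [10], and it permits cherry-picking [11]. Our bounds limit both among nearly cheapest explanations.

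**Connections between the two.** Freiesleben [12] distinguishes the two notions by whether the true label changes. Leemann et al. [13] build on this definition, analyze linear models, and find empirically that design choices often matter more than the type of algorithm. Masłowski et al. [14] study the distinction for images. The closest work is [5]. We know of no earlier bound on the distance between the outputs that covers all classifiers, is free of the dimension, and vanishes with the optimization error.

**Stability of minimizers.** Almost every point has a unique nearest point in a closed set [15]. Quantitative versions, with constants that depend on the dimension, appear in [16, 17]. Isolation lemmas [18] give analogous statements for random linear objectives and lose a factor of the number of variables.

Our proof of Theorem 1 varies one coordinate at a time and uses monotonicity of minimizers. That idea comes from the analysis of perturbed optimization [19, 20, 21], where the bounds for general nonconvex problems lose powers of $d$. The new step is a charging argument that removes the dimension and needs only local optimality. The proof of Theorem 2 is a standard measure contraction argument (cf. [22]). The lower bounds use lattices built from codes [23].

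## 3 Preliminaries

**Notation.** As in [3, 5], features are scaled to $\mathcal X=[0,1]^d$, and we take $d\ge2$. For a classifier $h:\mathcal X\to\{0,1\}$, let $\mathcal A$ be the closure of $\{h=1\}$ and let $\mathcal N=\mathcal X\setminus\mathcal A$ be the set of rejected individuals. We assume only that both sets are nonempty.

Costs are measured in $\ell_q$ with $1<q<\infty$, and outputs are compared in $\ell_p$. The accuracy is $\eta\in(0,1]$. For $x\in\mathcal N$, put
$$r^*(x)=\min_{a\in\mathcal A}\|a-x\|_q,\qquad S_\eta(x)=\{a\in\mathcal A:\ \|a-x\|_q^q\le(1+\eta)\,r^*(x)^q\}.$$
Let $x^*$ be the lexicographically first minimizer. The largest relative disagreement between nearly minimal solutions is
$$D_p(x)=\max_{a,b\in S_\eta(x)}\frac{\|a-b\|_p}{r^*(x)}.$$
Given sets and maps are assumed Borel. The symbols $C_q,c_q$ denote positive constants that depend only on $q$ and may change between occurrences. The constants $C,c$ are universal.

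**Definition 1.** A population is *$L$-regular* if it has a positive density $\pi$ on $\mathcal X$ with $|\log\pi(x)-\log\pi(z)|\le L\|x-z\|_1$. We also write $\pi$ for the probability measure, and set $\bar L=1+L$.

This is a continuous form of the log-Lipschitz condition used in robust learning [24]. The uniform population has $L=0$. Any distribution on $\mathcal X$ becomes $(1/\sigma)$-regular after each feature receives Laplace noise of scale $\sigma$, conditioned to stay in $[0,1]$. Thus features may be strongly dependent, and $L$ need not grow with $d$. All populations below are $L$-regular.

### 3.1 Counterfactual explanation methods

Let $h=\mathbf 1[f\ge0]$ for a continuous score $f$. **SCFE** with target score zero minimizes $f(x')^2+\lambda\|x'-x\|_q^q$. **C-CHVAE** seeks the nearest latent code accepted by $h\circ G$, where $G$ is a generator.

### 3.2 Adversarial example generation methods

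**C&W** minimizes, up to scaling, $\max(0,-f(x'))+\lambda\|x'-x\|_q^q$. **DeepFool** approximates $x^*$ directly. **NAE** has the same objective as C-CHVAE when they share their networks and no feature is protected [5].

Since $f(x^*)=0$, both penalized objectives equal $\lambda r^*(x)^q$ at $x^*$. Hence any accepted point whose objective is within a factor $1+\eta$ of the optimum lies in $S_\eta(x)$. Our main theorem needs less than this.

**Definition 2.** Let $E\subseteq\mathcal X$ and $r:E\to(0,\infty)$. Two methods $x_{\rm CE},x_{\rm AE}:E\to\mathcal X$ are *$\eta$-competitive on $E$ with benchmark $r$* if, for each $x\in E$ and each $a\in\{x_{\rm CE},x_{\rm AE}\}$:

- **(C1)** $\|a(x)-x\|_q^q\le(1+\eta)\,r(x)^q$;
- **(C2)** $\|a(z)-x\|_q\ge r(x)$ for every $z\in E$ that differs from $x$ in at most two features, including $z=x$.

Any two methods with outputs in $S_\eta(x)$ are $\eta$-competitive on $\mathcal N$ with benchmark $r^*$.

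## 4 Theoretical Analysis

We first compare the outputs feature by feature (Sec. 4.1), then in Euclidean norm (Sec. 4.2), and then in all $\ell_p$ norms (Sec. 4.3). Manifold-based methods are treated in Sec. 4.4.

### 4.1 Agreement in every feature

**Theorem 1 (Dimension-free difference between explanations and attacks).** *Let two methods be $\eta$-competitive on $E$ with benchmark $r$. Let $E^+=\bigcup_{x\in E}\{z\in\mathcal X:\|z-x\|_q<r(x)\}$. Then*
$$\int_E\left(\frac{\|x_{\rm CE}(x)-x_{\rm AE}(x)\|_{2q}}{r(x)}\right)^{2q}d\pi(x)\ \le\ C_q\,\bar L\,\eta\ \pi(E^+).$$
*In particular, for every classifier in every dimension,*
$$\mathbb E\big[D_{2q}^{2q}\mid\mathcal N\big]\le C_q\,\bar L\,\eta. \tag{1}$$

*Proof idea.* If the outputs disagree in feature $j$, then $x_j$ lies in a short window around a tie. Next to this window is a much longer interval of individuals whose best available output moves feature $j$ substantially. We charge the disagreement to them. The charge that an individual receives through feature $j$ is at most $C_q\eta$ times the share of their cost spent on that feature. These shares sum to one, whatever $d$ is. The complete proof is in Appendix A.1.

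For $q=2$, Markov's inequality gives $D_\infty\le C(\bar L\eta/\delta)^{1/4}$ for all but a fraction $\delta$ of rejected individuals. When $D_\infty(x)\le\theta$, two features whose changes under one method differ by more than $2\theta r^*(x)$ are ordered in the same way by the other. This is a classifier-independent counterpart of the rank agreement observed in [5].

The theorem also applies when nothing is known about optimality. For arbitrary methods defined on $\mathcal N$, let $\rho(x)$ be the larger of their two perturbation lengths in $\ell_q$. Call $x$ *improvable* if one of the methods, run on $x$ or on an input with at most two features changed, returns a point $a$ with $(1+\eta)\|a-x\|_q^q<\rho(x)^q$.

**Corollary 1 (Arbitrary methods).** *For every classifier, any two methods and every $\theta>0$,*
$$\pi\big\{x\in\mathcal N\text{ not improvable}:\ \|x_{\rm CE}-x_{\rm AE}\|_\infty>\theta\rho(x)\big\}\le C_q\,\bar L\,\eta\,\theta^{-2q}.$$

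*Proof.* The improvable set is a projection of a Borel set, so it is Lebesgue measurable. Let $E$ be a Borel subset of full measure of the non-improvable individuals with $\rho>0$. The methods are $\eta$-competitive on $E$ with $r=(1+\eta)^{-1/q}\rho$. Apply Theorem 1 and Markov's inequality. ∎

So, apart from a small set of individuals, a substantial disagreement in any feature means that the two methods can themselves produce a noticeably cheaper point than the costlier output.

### 4.2 Agreement in Euclidean norm

In this subsection $q=2$. Theorem 1 leaves room for a disagreement that is spread thinly over many features. This cannot happen when the explanation is sparse, even if the attack is dense.

**Corollary 2 (Sparse explanations).** *In the setting of Theorem 1, suppose that $x_{\rm CE}$ changes at most $s$ features of each individual in $E$. Then*
$$\int_E\left(\frac{\|x_{\rm CE}-x_{\rm AE}\|_2}{r}\right)^8d\pi\le C\,\bar L\,\eta\,s.$$

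*Proof.* Let $u=x_{\rm CE}-x$ and $v=x_{\rm AE}-x$. Both squared norms lie in $[r^2,(1+\eta)r^2]$. Hölder's inequality on the support of $u$ gives
$$\|v-u\|_2^2=\|v\|_2^2-\|u\|_2^2-2\langle u,v-u\rangle\le\eta r^2+2\sqrt2\,r\,s^{1/4}\|v-u\|_4.$$
Divide by $r^2$, take fourth powers and apply Theorem 1. ∎

For dense perturbations, we compare the classifier with a linear one. Let $\kappa(x)\in[0,\infty]$ be the infimum of all $K\ge0$ such that
$$\|a-x^*\|_2^2\le K\big(\|a-x\|_2^2-\|x^*-x\|_2^2\big)\qquad\text{for all }a\in\mathcal A.$$
For a linear classifier, $\kappa\le1$ by the Pythagorean inequality. In general, $D_2\le2\sqrt{\kappa\eta}$.

**Theorem 2 (Pythagorean inequality for every classifier).** *Let $\mathcal N_J$ be the set of $x\in\mathcal N$ for which $x^*-x$ has support $J$. For every $K>1$,*
$$\pi\big(\mathcal N_J\cap\{\kappa\le K\}\big)\ge\big[(1-1/K)\,e^{-L/K}\big]^{|J|}\,\pi(\mathcal N_J).$$
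*Equality holds for the uniform population with $\mathcal A=\{0,1\}^d$. If $\bar s\le d$ is the mean support size of $x^*-x$ over rejected individuals, then*
$$\mathbb E[D_2\mid\mathcal N]\le4\sqrt{\bar L\,\eta\,\bar s}. \tag{2}$$

*Proof idea.* Move each individual a fraction $1/K$ of the way to $x^*$. Every point reached has $\kappa\le K$, and the map shrinks volume by a factor of at most $(1-1/K)^{|J|}$. The complete proof is in Appendix A.2.

### 4.3 All $\ell_p$ norms

Define $\Psi_p(\varepsilon,d)$ by Table 1.

| | $d\le\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}\le d\le\varepsilon^{-1}$ | $d\ge\varepsilon^{-1}$ |
|---|---|---|---|
| $1\le p\le2$ | $\varepsilon^{1/2}d^{1/p}$ | $\varepsilon^{1/2}d^{1/p}$ | $d^{1/p-1/2}$ |
| $2\le p\le4$ | $(\varepsilon d)^{1/2}$ | $\varepsilon^{1/p}d^{2/p-1/2}$ | $\varepsilon^{1/2-1/p}$ |
| $4\le p\le\infty$ | $(\varepsilon d)^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/4}$ |

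*Table 1: Worst-case mean relative $\ell_p$ distance between nearly minimal explanations and attacks under the Euclidean cost, up to universal constants.*

**Theorem 3 (Difference in every norm).** *Let $\varepsilon=\min(1,\bar L\eta)$. For every classifier:*

*(a) if $q=2$ and $1\le p\le\infty$, then $\mathbb E[D_p\mid\mathcal N]\le C\,\Psi_p(\varepsilon,d)$;*

*(b) if $1<q<\infty$ and $q\le p\le\infty$, then $\mathbb E[D_p\mid\mathcal N]\le C_q\,\varepsilon^{\min\{1/q-1/p,\ 1/(2q)\}}$.*

*Proof idea.* Interpolate between (1), (2) and the triangle inequality. See Appendix A.3.

### 4.4 Manifold-based methods

Since the classifier is arbitrary, our results apply to $h\circ G$. Here $\mathcal X$ is the latent space, $d$ is its dimension, and $\pi$ is the law of the codes. For example, a standard Gaussian truncated to $[-b,b]^d$ is $2b^2$-regular after rescaling.

**Corollary 3 (Difference between C-CHVAE and NAE).** *Let $q=2$, and let $G$ be $L_G$-Lipschitz in $\ell_p$. If both methods return codes in $S_\eta(z)$ for each rejected code $z$, then their decoded outputs satisfy*
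$$\mathbb E\left[\frac{\|x_{\rm C}-x_{\rm NAE}\|_p}{r^*(z)}\ \Big|\ \mathcal N\right]\le C\,L_G\,\Psi_p(\varepsilon,d).$$

*Proof.* The ratio is at most $L_GD_p(z)$. Apply Theorem 3(a) to $h\circ G$. ∎

Unlike the bound by the sum of the search radii in [5], this bound tends to zero as the searches become accurate.

## 5 Tightness of the Bounds

### 5.1 Matching lower bounds

**Theorem 4 (Optimality of the rates).** *Let $\pi$ be uniform, $d\ge2$ and $\eta\in(0,1]$.*

*(a) If $q=2$ and $1\le p\le\infty$, some classifier has $\mathbb E[D_p\mid\mathcal N]\ge c\,\Psi_p(\eta,d)$.*

*(b) If $1<q<\infty$, $q\le p\le\infty$ and $d\ge1/\eta$, some classifier has $\mathbb E[D_p\mid\mathcal N]\ge c_q\,\eta^{\min\{1/q-1/p,\ 1/(2q)\}}$.*

*Proof idea.* The classifier accepts grid points whose parities on $k$ blocks of features form a word of an error-correcting code. Along a chain of nested codes, the total increase in cost is small, so some step increases it very little. The two cosets at that step are nearly tied, yet their points differ in at least $k/4$ features. The complete proof is in Appendix B.

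Agreement in $\ell_p$ under an $\ell_q$ cost is therefore dimension-free if and only if $p>q$. Taking $p=q=2$ and $d=s$ shows that the threshold $\eta\asymp1/s$ in Corollary 2 is also optimal. We do not claim that the exponent in that corollary is optimal.

### 5.2 Necessity of the assumptions

**Regularity of the population.** Let $\mathcal A=\{a:a_1\in\{0,1\}\}$ and $\pi(x)\propto e^{-L|x_1-1/2|}$. Both faces meet $S_\eta(x)$ when $|x_1-1/2|\le c_q\eta$. This event has probability at least $c_q\min(1,\bar L\eta)$, so the factor $\bar L$ in (1) is needed.

**The range of $q$.** For $q=1$ and $\mathcal A=\{a_1+a_2\ge1\}$, moving either of the first two features alone is optimal. For $q=\infty$ and $\mathcal A=\{a_1\ge1/2\}$, the second feature can move by $r^*$ at no extra cost. In both cases, exact minimizers for a linear classifier differ by $r^*$ in some feature.

**Two features in (C2).** Let $\pi$ be uniform, and let $E$ consist of the points with exactly one feature within $1/(2d)$ of $1/2$. Then $\pi(E)\ge1/e$. Let one method set that feature to $0$ and the other set it to $1$. With $r=1/2-1/(2d)$, condition (C1) holds for $\eta\le C_q/d$. Two points of $E$ that differ in one feature have the same distinguished feature, so (C2) holds for such pairs. Yet the outputs always differ by $1$. Hence "two features" cannot be replaced by "one feature".

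## 6 Conclusion

We showed that the resemblance between counterfactual explanations and adversarial examples does not depend on linearity, smoothness or low dimension. Two methods that compete on the same strictly convex $\ell_q$ cost make nearly the same substantial feature changes for most individuals. Under the Euclidean cost, an explanation method that departs from the minimal attack by $\theta r^*$ in some feature, for a constant fraction of rejected individuals, must allow a relative surcharge of order at least $\theta^4/\bar L$. Avoiding the resemblance therefore requires a different cost, different constraints or a higher price.

Our results concern rates, and we have not optimized the constants. Two questions remain. *What is the optimal exponent for sparse explanations?* *Which norms beyond the $\ell_p$ family admit dimension-free agreement?*

## Appendix Summary

Appendix A proves the upper bounds, Theorems 1–3. Appendix B constructs the classifiers for Theorem 4.

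## A Proofs for Section 4

### A.1 Proof of Theorem 1

Write $\|\cdot\|=\|\cdot\|_q$ and $\varphi(v)=|v|^q$. If $x,x'$ differ only in feature $j$, then for all $a,b\in\mathbb R^d$,
$$\big(\|a-x\|^q-\|b-x\|^q\big)+\big(\|b-x'\|^q-\|a-x'\|^q\big)=\int_{x_j}^{x'_j}\big[\varphi'(a_j-\sigma)-\varphi'(b_j-\sigma)\big]\,d\sigma, \tag{3}$$
because the other features cancel.

For $x\in E$, let $\Delta_j(x)$ be the absolute difference of the two outputs in feature $j$. Call $j$ *large at $x$* if
$$\Delta_j(x)^q\ge B\bar L\eta\,r(x)^q,$$
where $B=B(q)$ is fixed in Step 4.

**Step 1: features that are not large.** By (C1), each output is within $2r$ of $x$, so $\sum_j\Delta_j^q\le(4r)^q$. Therefore
$$\sum_{j\text{ not large}}(\Delta_j/r)^{2q}\le4^qB\bar L\eta. \tag{4}$$

**Step 2: the charges.** Let $j$ be large at $x$. Consider the interval between the $j$-th features of the two outputs. Let $Y_j(x)$ be the set of $y$ in its middle third with $|y-x_j|\ge\Delta_j/12$. This set has length at least $\Delta_j/3-\Delta_j/6=\Delta_j/6$. Every $y\in Y_j(x)$ satisfies
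$$\Delta_j(x)/12\le|y-x_j|\le\min\{1,\,2r(x)\}. \tag{5}$$
For such $y$, define
$$I_j(x,y)=\Big\{x_j+\lambda(y-x_j):\ \tfrac1{8\bar L}\le\lambda\le\tfrac1{4\bar L}\Big\}\subseteq[0,1].$$
This interval has length $|y-x_j|/(8\bar L)$. Replacing $x_j$ by one of its points moves $x$ by at most $\min\{1/(4\bar L),\,r(x)/2\}$. The new point thus lies in $E^+$ and has density at least $e^{-1/4}\pi(x)$.

For $z\in\mathcal X$, let $x^t$ denote $z$ with its $j$-th feature set to $t$. Let $T_j(z,y)$ be the set of $t$ such that
$$x^t\in E,\qquad j\text{ is large at }x^t,\qquad y\in Y_j(x^t),\qquad z_j\in I_j(x^t,y).$$
The charge received by $z$ through feature $j$ is
$$W_j(z)=\int_0^1\int_{T_j(z,y)}\frac{\Delta_j(x^t)^{2q-1}}{r(x^t)^{2q}\,|y-t|}\,dt\,dy.$$
It is a Borel function that vanishes outside $E^+$. Apply Tonelli's theorem, integrating first over $z_j$ and then over $y$. This gives
$$\int W_j\,d\pi\ \ge\ \frac{e^{-1/4}}{48\bar L}\int_E\mathbf 1[j\text{ large}]\,(\Delta_j/r)^{2q}\,d\pi. \tag{6}$$
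It remains to prove that, for every $z$,
$$\sum_jW_j(z)\le C_q\eta. \tag{7}$$

**Step 3: one reference point for all features.** Fix $z$. Collect the outputs of both methods at all points of $E$ that differ from $z$ in at most one feature. If there are none, all charges at $z$ vanish. Otherwise, let $w$ be a point nearest to $z$ in the closure of this collection, and put $R=\|w-z\|$. The point $w$ does not depend on $j$. It is used only for the pointwise bound (7), so it need not be chosen measurably.

Any two points that each differ from $z$ in at most one feature differ from each other in at most two. Hence (C2) gives
$$\|w-x^t\|\ge r(x^t)\qquad\text{whenever }x^t\in E. \tag{8}$$

Fix $j$ and $y$ such that $T=T_j(z,y)$ is nonempty. Then $y\ne z_j$. By reflecting feature $j$, we may assume that $m:=y-z_j>0$. Abbreviate $\Delta(t)=\Delta_j(x^t)$ and $r(t)=r(x^t)$.

For $t\in T$, there is $\lambda\in[1/(8\bar L),1/4]$ with $z_j-t=\lambda(y-t)$ and $m=(1-\lambda)(y-t)$. Together with (5), this gives
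$$\frac m{8\bar L}\le z_j-t\le\frac m3,\qquad m\le y-t\le\frac{4m}3,\qquad\Delta(t)\le16m. \tag{9}$$
Name the two outputs at $x^t$ as $a^+(t)$ and $a^-(t)$, so that
$$a_j^+(t)\ge y+\Delta(t)/3,\qquad a_j^-(t)\le y.$$

By (8), $r(t)\le R+|z_j-t|\le R+r(t)/2$. Since $t<z_j<a_j^+(t)$, we also have $R\le\|a^+(t)-z\|\le\|a^+(t)-x^t\|\le2r(t)$. Thus $R>0$ and
$$R/2\le r(t)\le2R. \tag{10}$$

Finally, let $\sigma\in[t,z_j]$. By (9), the interval $[y-\sigma,\ y-\sigma+\Delta(t)/3]$ lies in $[m,7m]$, where $\varphi''\ge c_qm^{q-2}$. Since $\varphi'$ is increasing,
$$\varphi'(a_j^+(t)-\sigma)-\varphi'(v-\sigma)\ge c_q\,\Delta(t)\,m^{q-2}\qquad\text{for all }v\le y. \tag{11}$$

**Step 4: the reference point moves feature $j$ past $y$.** We claim that $w_j>y$. Suppose not, and take $t\in T$. Apply (3) with $x=x^t$, $x'=z$, $a=a^+(t)$ and $b=w$.

The first bracket is at most $\eta r(t)^q$, by (C1) and (8). The second is at most zero, by the choice of $w$. Using (11) and then (9),
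$$\eta\,r(t)^q\ \ge\ c_q(z_j-t)\,\Delta(t)\,m^{q-2}\ \ge\ \frac{c_q\,\Delta(t)\,m^{q-1}}{8\bar L}\ \ge\ \frac{c'_q\,\Delta(t)^q}{\bar L},$$
where $c'_q>0$ depends only on $q$. Set $B=2/c'_q$. The last display then contradicts the fact that $j$ is large at $x^t$, which proves the claim.

**Step 5: near-ties occupy a short window.** Let $t<t'$ belong to $T$. Apply (3) with $x=x^t$, $x'=x^{t'}$, $a=a^+(t)$ and $b=a^-(t')$. By (C1), (C2) and (10), the left side is at most
$$\eta r(t)^q+\eta r(t')^q\le2\eta(2R)^q.$$
By (11), the right side is at least $c_q(t'-t)\Delta(t)m^{q-2}$. So for each $\theta>0$, the set $\{t\in T:\Delta(t)>\theta\}$ has diameter at most $C_q\eta R^qm^{2-q}/\theta$.

Since $\Delta\le16m$ and $q>1$, the layer-cake formula gives
$$\int_T\Delta(t)^{2q-1}dt\le C_q\eta R^qm^{2-q}\int_0^{16m}\theta^{2q-3}\,d\theta\le C_q\,\eta R^qm^q.$$
By (9) and (10), the inner integral in $W_j(z)$ is therefore at most $C_q\eta\,|y-z_j|^{q-1}/R^q$.

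**Step 6: summing over features.** By Step 4 and its reflection, only values of $y$ between $z_j$ and $w_j$ contribute to $W_j(z)$. If $R=0$, all charges vanish by (10). Otherwise, integrating the bound of Step 5 over $y$ gives
$$W_j(z)\le C_q\,\eta\,\frac{|w_j-z_j|^q}{R^q}.$$
Since $\sum_j|w_j-z_j|^q=R^q$, this proves (7). Combining (4), (6) and (7), and using $E\subseteq E^+$, proves the first statement of the theorem.

For (1), take $E=\mathcal N$ and $r=r^*$. Let the two methods return the lexicographically first pair in the compact set $S_\eta(x)^2$ that attains $D_{2q}(x)$. This choice is Borel and $\eta$-competitive, and $E^+=\mathcal N$. ∎

### A.2 Proof of Theorem 2

Let $\tau=1/K$ and $\Phi(x)=(1-\tau)x+\tau x^*$. For $a\in\mathcal A$, the function $z\mapsto\|a-z\|_2^2-\|x^*-z\|_2^2$ is affine. It is nonnegative at $x$ and equals $\|a-x^*\|_2^2$ at $x^*$. Hence
$$\|a-\Phi(x)\|_2^2-\|x^*-\Phi(x)\|_2^2\ge\tau\|a-x^*\|_2^2.$$
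So $x^*$ is the unique nearest point of $\mathcal A$ to $\Phi(x)$, and $\Phi$ maps $\mathcal N_J$ into $\mathcal N_J\cap\{\kappa\le K\}$.

Adding the optimality inequalities for $x^*$ and $z^*$ gives $\langle x^*-z^*,x-z\rangle\ge0$. It follows that
$$\|\Phi(x)-\Phi(z)\|_2\ge(1-\tau)\|x-z\|_2.$$
Fix the features outside $J$, and let $F$ be the resulting $|J|$-dimensional slice of $\mathcal X$. The map $\Phi$ sends $\mathcal N_J\cap F$ into $F$, with a $(1-\tau)^{-1}$-Lipschitz inverse. The preimage of a Borel set in $F$ thus has at most $(1-\tau)^{-|J|}$ times its volume. For every Borel $g\ge0$, this gives
$$\int_{\mathcal N_J\cap F}g(\Phi(x))\,dx\le(1-\tau)^{-|J|}\int_Fg(x)\,dx.$$
Take $g=\pi\cdot\mathbf 1[\mathcal N_J\cap\{\kappa\le K\}]$. Since $\|\Phi(x)-x\|_1\le\tau|J|$, we have $g(\Phi(x))\ge e^{-L\tau|J|}\pi(x)$ on $\mathcal N_J$. Integrating over the slices proves the first inequality.

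For $\mathcal A=\{0,1\}^d$, symmetry lets us assume that $x\in(0,1/2)^d$, so $x^*=0$. Then $\kappa(x)\le K$ holds exactly when $1\le K(1-2x_j)$ for all $j$. Under the uniform population this has probability $(1-1/K)^d$, which is the equality case.

For (2), note that $1-[(1-\tau)e^{-L\tau}]^{|J|}\le\bar L\tau|J|$. Summing over $J$ gives $\Pr(\kappa>K\mid\mathcal N)\le\bar L\bar s/K$. This also holds for $K\le1$, because $\bar L\bar s\ge1$. Therefore
$$\mathbb E[\sqrt\kappa\mid\mathcal N]\le\int_0^\infty\min\{1,\bar L\bar s/t^2\}\,dt=2\sqrt{\bar L\bar s}.$$
Together with $D_2\le2\sqrt{\kappa\eta}$, this proves (2). ∎

### A.3 Proof of Theorem 3

All expectations here are conditional on $\mathcal N$. The triangle inequality gives $D_{2q}\le D_q\le4$. With (1) and Jensen's inequality, this gives $\mathbb ED_{2q}\le C_q\varepsilon^{1/(2q)}$.

For $p\ge2q$, we have $D_p\le D_{2q}$. For $q\le p\le2q$, interpolation of norms followed by Hölder's inequality gives
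$$\mathbb ED_p\le(\mathbb ED_q)^{2q/p-1}(\mathbb ED_{2q})^{2-2q/p}. \tag{12}$$
This proves (b).

For (a), let $\alpha=\min\{1,\sqrt{\varepsilon d}\}$ and $\beta=\min\{\alpha,\varepsilon^{1/4}\}$. By (2) and the bounds above, $\mathbb ED_2\le C\alpha$ and $\mathbb ED_4\le C\beta$. Use $D_p\le d^{1/p-1/2}D_2$ for $p\le2$, inequality (12) for $2\le p\le4$, and $D_p\le D_4$ for $p\ge4$. Up to a universal constant, the resulting bounds are
$$d^{1/p-1/2}\alpha,\qquad\alpha^{4/p-1}\beta^{2-4/p},\qquad\beta.$$
These are the three rows of Table 1. ∎

## B Proofs for Section 5

### B.1 A family of classifiers with many near-ties

**Lemma 1.** *Let $\pi$ be uniform and $1\le p\le\infty$. For all real $k,n\ge1$ with $kn\le d$, some classifier satisfies*
$$\mathbb E[D_p\mid\mathcal N]\ \ge\ c_q\,\frac{k^{1/p}}{\max\{kn,\ 1/(\eta n)\}^{1/q}}.$$

*Proof.* Replace $k$ by $\max\{1,\lfloor k/2\rfloor\}$, and do the same for $n$. This changes the bound by at most a constant factor. We may thus assume that $k,n$ are integers and $m:=kn\le d-1$.

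**The code.** Let $\mathcal C_0\subseteq\mathbb F_2^k$ be maximal among linear codes whose nonzero words have weight at least $k/4$. Let $J$ be its dimension. By maximality, every word is at distance less than $k/4$ from $\mathcal C_0$. By Hoeffding's inequality, at most $2^ke^{-k/8}$ words have weight less than $k/4$. Hence $2^Je^{-k/8}\ge1$, and so $J\ge k/6$. (This is the Gilbert–Varshamov argument.) Choose subcodes $\mathcal C_0\supset\dots\supset\mathcal C_J=\{0\}$, each of index two in the previous one.

**The lattices.** Split $m$ coordinates into $k$ blocks of size $n$. Let $\Lambda_i$ be the set of points in $\mathbb Z^m$ whose vector of block sums modulo $2$ lies in $\mathcal C_i$. Let $u$ be uniform on $[0,2)^m$, and put
$$Q_i(u)=\min_{a\in\Lambda_i}\|a-u\|_q^q.$$

Round $u$ to the nearest integer point, which costs at most $Q_0(u)$. To reach $\Lambda_J$, it suffices to round one coordinate the other way in each block with an odd sum. For a coordinate at distance $\delta$ from $\mathbb Z$, the extra cost is
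$$(1-\delta)^q-\delta^q\le q(1-2\delta).$$
The variables $1-2\delta$ are independent and uniform on $[0,1]$, so their minimum over a block has mean $1/(n+1)$. Thus $\mathbb E[Q_J-Q_0]\le qk/n$, and some $i<J$ satisfies
$$\mathbb E[Q_{i+1}-Q_i]\le6q/n.$$

Let $\Lambda'=\Lambda_i\setminus\Lambda_{i+1}$, and let $Q'$ be its cost function. The set $\Lambda'$ is a translate of $\Lambda_{i+1}$, and both are invariant under $2\mathbb Z^m$. So $Q'$ and $Q_{i+1}$ have the same law. Since $Q_i=\min\{Q_{i+1},Q'\}$,
$$\mathbb E|Q_{i+1}-Q'|=2\,\mathbb E[Q_{i+1}-Q_i]\le12q/n.$$
Hence $|Q_{i+1}-Q'|\le24q/n$ with probability at least $1/2$.

Consider nearest points to $u$ in $\Lambda_{i+1}$ and in $\Lambda'$. By invariance under $2\mathbb Z^m$, each is within $1$ of $u$ in every coordinate. Their difference is an integer vector whose block sums form a nonzero codeword, so it has at least $k/4$ nonzero entries.

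**The classifier.** Define $H$ by $H^q=\max\{m,\ 24q/(\eta n)\}$, and let
$$\widetilde{\mathcal A}=\Lambda_i\times4H\mathbb Z\times\mathbb R^{d-m-1}.$$
For a uniform point in a period cell, coordinate $m+1$ is at distance between $H$ and $2H$ from $4H\mathbb Z$ with probability $1/2$. This event is independent of $u$. So with probability at least $1/4$, it occurs together with the near-tie above. In that case
$$H^q\le(r^*)^q\le(2H)^q+m\le(3H)^q.$$

Complete the two nearest lattice points by the same optimal choice in the remaining coordinates. One of the resulting points is a minimizer. The cost of the other exceeds the minimum by at most $24q/n\le\eta(r^*)^q$. Both therefore lie in $S_\eta$, and
$$D_p\ge\frac{(k/4)^{1/p}}{3H}.$$

Finally, let $\mathcal A=\lambda\widetilde{\mathcal A}\cap\mathcal X$ for a small $\lambda>0$, so that $\pi(\mathcal N)=1$. Scaling does not change $D_p$. Outside a boundary layer whose volume tends to zero with $\lambda$, both points lie in $\mathcal X$. By periodicity, the displayed bound holds with probability at least $1/5$ once $\lambda$ is small enough. ∎

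### B.2 Proof of Theorem 4

For (a), apply Lemma 1 with $q=2$ and the following parameters. In each case $k,n\ge1$ and $kn\le d$.

| Range | $k$ | $n$ | Lower bound, up to a constant |
|---|---|---|---|
| $p\le2$ | $d$ | $1$ | $d^{1/p}\min\{d^{-1/2},\eta^{1/2}\}$ |
| $p\ge2$, $d\le\eta^{-1/2}$ | $1$ | $d$ | $(\eta d)^{1/2}$ |
| $2\le p\le4$, $\eta^{-1/2}\le d\le\eta^{-1}$ | $\eta d^2$ | $1/(\eta d)$ | $\eta^{1/p}d^{2/p-1/2}$ |
| $2\le p\le4$, $d\ge\eta^{-1}$ | $1/\eta$ | $1$ | $\eta^{1/2-1/p}$ |
| $p\ge4$, $d\ge\eta^{-1/2}$ | $1$ | $\eta^{-1/2}$ | $\eta^{1/4}$ |

These cases cover Table 1.

For (b), the choice $(k,n)=(1/\eta,1)$ gives $c_q\eta^{1/q-1/p}$, and the choice $(k,n)=(1,\eta^{-1/2})$ gives $c_q\eta^{1/(2q)}$. Both are allowed when $d\ge1/\eta$. The larger of the two is the claimed bound. ∎
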